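# Structure-Preserving Padé-Type Model Reduction Without Storing the Krylov Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freund's projection method for Hermitian higher-order systems, known for RCL circuits as SPRIM, preserves the form of the system and matches $2j$ moments with $j$ Krylov blocks. It also stores the whole Krylov basis. We determine what this storage is needed for. We treat real systems whose coefficients are positive semidefinite and given in factored form, and we assume a positive expansion point, exact arithmetic, and no deflation. We present a randomized one-pass algorithm in which the number of long vectors is independent of $j$. Its model always has the order, the dimension, the semidefiniteness, and the $2j$ matched moments of the projected model. With high probability, its error is also quadratic in the minimal Krylov residual at every frequency outside a slightly enlarged numerical range. For circuits and odd $j\ge 9$, no approximation computed from the $2j$ moments alone satisfies such a bound. Finally, for algorithms that access long vectors through matrix products, linear combinations, and inner products, we find the asymptotically sharp worst-case tradeoff between storage and work for computing the projected model exactly.

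## 1 Introduction

Krylov-subspace model reduction replaces a large linear dynamical system by a small one whose transfer function has the same leading Taylor coefficients, or *moments*. For RCL circuits, there have long been two kinds of methods. Lanczos-type methods such as PVL [8] keep only a few long vectors, but their models need not be passive. Projection methods such as PRIMA [17] guarantee passivity, but they keep the entire basis.

Freund [9] showed that, for Hermitian systems of order $l$, a suitably partitioned projection preserves the form of the system and matches $2j$ moments with $j$ Krylov blocks. For RCL circuits this is SPRIM [10], and a special case goes back to Su and Craig [21]. The last remark of [9] is that the method has to store all of its basis vectors. Later work [1, 11, 14] shows how to manage with about $n$ vectors of the original length, where $n$ is the reduced dimension. The storage thus still grows with $n$.

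In this paper, we ask what the stored basis contributes to the model, and which properties of the model can be had without it. We consider real systems with $m$ inputs and factored positive semidefinite coefficients, under the assumptions of Section 2. The answer has three parts.

1. **One pass with $(l+1)m+O(1)$ long vectors suffices** for a semidefinite model of order $l$ and dimension $n=jm$ that matches $2j$ moments. With high probability, its error outside an enlarged numerical range is bounded by an explicit multiple of $\rho^2$, where $\rho$ is the minimal Krylov residual (Theorems 1 and 2).
2. **The doubled number of moments does not explain the exponent $2$.** For circuits and odd $j\ge5$, no rule that uses only the $2j$ moments can guarantee an exponent above $(j+1)/(j-3)$ (Theorem 3).
3. **Reproducing the projected model exactly is expensive.** In a vector model of computation, and for large systems, the worst-case number of steps with $S$ long vectors is asymptotic to $(l-1)n^2/(2S)$ when $lm\ll S\ll n$ (Theorem 4).

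The idea behind the algorithm is that the moments confine the projected matrices to an affine space. The position within this space affects the transfer function only to second order in $\rho$. A crude random sketch therefore locates it well enough.

Several ingredients are known. Families of structured interpolants with free parameters appear in [3, 19, 20], and Subsection 3.1 is a symmetric version of that idea for order $l$. Convex programming is used to enforce passivity in [5]. Sketching is used to avoid storing or orthogonalizing a basis in model reduction [2] and in Krylov methods [12, 15]; see also [13] for the one-pass construction of symplectic bases.

The closest earlier method is the sketched Galerkin projection of Balabanov and Nouy [2]. It is an oblique projection, so in general it loses symmetry, and with it semidefiniteness and the doubling of moments. Sketching each coefficient symmetrically keeps semidefiniteness, but perturbs even the zeroth moment. To our knowledge, no earlier method with a bounded number of long vectors retains semidefiniteness, $2j$ moments, and a quadratic error bound together.

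Theorem 4 is in the spirit of the Faber–Manteuffel theorem [7] and of Rabin's bound for solving linear systems by scalar products [18]. Unlike [7], it assumes no particular form of recurrence. Unlike the matrix-vector lower bounds of [6], it accounts for storage.

Section 2 describes the systems and their projected models. Section 3 introduces consistent models and proves the error bound. Section 4 contains the algorithm. Sections 5 and 6 prove the two negative results, and Section 7 lists limitations and open problems.

We write $M^T$ and $M^H$ for the transpose and the conjugate transpose, and $\|\cdot\|_2$ for the Euclidean and spectral norms. For symmetric matrices, $M\succeq0$ and $M\succ0$ mean positive semidefinite and positive definite. A vector is *long* if its length is the number of rows or columns of a matrix of the original system.

## 2 Semidefinite higher-order systems

In this section, we fix the setting and derive the relations on which the rest of the paper is based.

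### 2.1 The systems

Let $l\ge2$. We consider transfer functions

$$H(s)=B^TP(s)^{-1}B,\qquad P(s)=\sum_{i=0}^l s^iP_i,\qquad P_i=C_i^TC_i, \tag{1}$$

where $B\in\mathbb R^{N\times m}$ and $C_i\in\mathbb R^{N'\times N}$ are given. The expansion point $s_0$ is positive, and $P(s_0)\succ0$. After rescaling $s$, we may take $s_0=1$. We set $\sigma:=s-1$ and write

$$P(s)=\sum_{k=0}^l\sigma^kQ_k,\qquad P^{[k]}(s):=\sum_{i= k}^l\sigma^{i-k}Q_i .$$

The superscript $[k]$ has the same meaning for other matrix polynomials. In particular, $P^{[0]}=P$, and $P^{[k]}=0$ for $k>l$.

Consider an RCL circuit with incidence matrices $A_c,A_g,A_l$ and positive definite element matrices $\mathsf C,\mathsf G,\mathsf L$; see [9, Section 2]. Its impedance is $sH(s)$, where $l=2$ and

$$P_2=A_c^T\mathsf CA_c,\qquad P_1=A_g^T\mathsf GA_g,\qquad P_0=A_l^T\mathsf L^{-1}A_l .$$

Since $\mathsf C$ and $\mathsf G$ are diagonal, only $\mathsf L$ or $\mathsf L^{-1}$ has to be factored. For every system (1) with $l=2$, the function $sH(s)$ is positive real. Thus semidefinite reduced models of circuits are passive.

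### 2.2 The projected model

Let $x(s):=P(s)^{-1}B=\sum_{a\ge0}\sigma^aX_a$, and put $X_a:=0$ for $a<0$. Then

$$Q_0X_0=B,\qquad Q_0X_a=-\sum_{k=1}^lQ_kX_{a-k},\quad a\ge1. \tag{2}$$

The moments of $H$ are the symmetric matrices $M_a:=B^TX_a$. Fix $j\ge1$, and set $n:=jm$ and $X:=[X_0\ \cdots\ X_{j-1}]$. We assume that $X$ has rank $n$, so that no deflation occurs. The *projected model* is

$$H_n(s):=B_n^TZ(s)^{-1}B_n,\qquad B_n:=X^TB,\qquad Z(s):=X^TP(s)X. \tag{3}$$

We write $Z(s)=\sum_i s^iZ_i=\sum_k\sigma^kG_k$. Note that the blocks of $B_n$ are $M_0,\dots,M_{j-1}$.

The Krylov subspace in [9] is spanned by the first $j$ Taylor coefficients of the state $(x,sx,\dots,s^{l-1}x)$. Each block row spans the range of $X$. Hence (3) is the structure-preserving model of [9, Subsection 6.4], up to a change of basis.

SPRIM uses the state $(sx,\mathsf L^{-1}A_lx)$, and thus bases $V_1$ and $V_2$ of the ranges of $X$ and $\mathsf L^{-1}A_lX$. Its reduced inductive coefficient is

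$$V_1^TA_l^TV_2\,(V_2^T\mathsf LV_2)^{-1}V_2^TA_lV_1=V_1^TP_0V_1 .$$

Therefore the SPRIM transfer function is $sH_n(s)$.

### 2.3 Key relations

Let $U$ be the $n\times n$ block shift with blocks $I_m$ on its superdiagonal, so that $XU=[0\ X_0\ \cdots\ X_{j-2}]$. Let $E$ consist of the first $m$ columns of $I_n$. Then (2), for $a<j$, reads

$$\sum_{k=0}^lQ_kXU^k=BE^T. \tag{4}$$

Next, we have $H(s)-H(s')=-x(s)^T\bigl(P(s)-P(s')\bigr)x(s')$. Dividing by $s-s'$ and comparing Taylor coefficients gives

$$M_{a+b+1}=-\sum_{p,q\ge0,\ p+q<l}X_{a-p}^TQ_{p+q+1}X_{b-q}. \tag{5}$$

By (4) and (5), the projected matrices satisfy

$$\sum_{k=0}^lG_kU^k=B_nE^T,\qquad \sum_{p,q\ge0,\ p+q<l}(U^T)^pG_{p+q+1}U^q=-\bigl[M_{a+b+1}\bigr]_{a,b=0}^{j-1}. \tag{6}$$

These equations are linear in the $G_k$, and their right-hand sides involve only $M_0,\dots,M_{2j-1}$.

## 3 Consistent reduced-order models

Let $\tilde Z(s)=\sum_{i=0}^l s^i\tilde Z_i=\sum_{k=0}^l\sigma^k\tilde G_k$ have real symmetric $n\times n$ coefficients. We call $\tilde Z$ *consistent* if the $\tilde G_k$ satisfy (6). The associated transfer function is

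$$\tilde H(s):=B_n^T\tilde Z(s)^{-1}B_n .$$

### 3.1 Matching twice as many moments

**Proposition 1.** *If $\tilde Z$ is consistent and $\tilde Z(1)$ is nonsingular, then $\tilde H(s)=H(s)+O(\sigma^{2j})$.*

*Proof.* The first equation in (6) is (4) for the system $(\tilde Z,B_n)$, with $I_n$ in place of $X$. Hence the first $j$ Taylor coefficients of $\tilde Z(s)^{-1}B_n$ are the block columns of $I_n$. The zeroth moment of $\tilde H$ is therefore $B_n^TE=M_0$. Applying (5) to this system and using the second equation in (6), we find that the next $2j-1$ moments are $M_1,\dots,M_{2j-1}$. ∎

The next result describes the freedom that the moments leave. It does not use the rank assumption on $X$.

**Proposition 2.** *If $\tilde Z$ is consistent, then $D:=\tilde Z-Z$ satisfies*

$$D(s)=(\sigma I-U)^T\Bigl(\sum_{p,q\ge0}(U^T)^pD^{[p+q+2]}(s)\,U^q\Bigr)(\sigma I-U). \tag{7}$$

*Every choice of symmetric $\tilde G_2,\dots,\tilde G_l$ belongs to exactly one consistent polynomial.*

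*Proof.* Write $D=\sum_k\sigma^kD_k$. Newton's interpolation formula with nodes $v$ and $u$ is the polynomial identity

$$D(s)=\sum_kv^kD_k+(\sigma-v)\sum_{p,q}u^pv^qD_{p+q+1}+(\sigma-u)(\sigma-v)\sum_{p,q}u^pv^qD^{[p+q+2]}(s).$$

It remains valid when $u$ is left multiplication by $U^T$ and $v$ is right multiplication by $U$, because these operators commute. The first two sums then vanish by (6). This proves (7).

Given $\tilde G_2,\dots,\tilde G_l$, the equations (6) determine first $\tilde G_1$ and then $\tilde G_0$. For existence, define $D$ by the right-hand side of (7), which involves only $D_k=\tilde G_k-G_k$ for $k\ge2$. This polynomial is symmetric. By Newton's formula, its coefficients of $\sigma^2,\dots,\sigma^l$ are $D_2,\dots,D_l$. It contains the factor $(\sigma-u)(\sigma-v)$, so its value at $v$ and its divided difference at $u,v$ vanish. These are the homogeneous equations (6). ∎

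### 3.2 A quadratic error bound

We use the energy norm $\|v\|:=(v^HP(1)v)^{1/2}$ on $\mathbb C^N$, and the norm $\|y\|:=\|Xy\|$ on $\mathbb C^n$. For $c\in\mathbb C^n$, put

$$f_k:=U^{k-1}(\sigma I-U)c,\qquad 1\le k\le l.$$

The *minimal Krylov residual* at $s$ is

$$\rho(s):=\max_{e\in\mathbb C^m,\ \|e\|_2=1}\ \ \min_{E^Tc=e}\ \ \max_{1\le k\le l}\|Xf_k\|. \tag{8}$$

To explain the name, let $\sigma\neq0$, and consider the companion operator

$$\mathcal M(v_1,\dots,v_l):=\Bigl(-Q_0^{-1}\sum_{k=1}^lQ_kv_k,\ v_1,\dots,v_{l-1}\Bigr)$$

and the block vector $\mathcal R:=(X_0,0,\dots,0)$. The equation $P(s)x=Be$ is equivalent to $(I-\sigma\mathcal M)z=\mathcal Re$. As $c$ varies, $\hat z:=\sigma^{-1}(XUc,\dots,XU^lc)$ runs through the range of $[\mathcal R\ \cdots\ \mathcal M^{j-2}\mathcal R]$, and

$$(Xf_1,\dots,Xf_l)=\sigma\bigl(\mathcal Re-(I-\sigma\mathcal M)\hat z\bigr).$$

So $\rho/|\sigma|$ is the smallest residual attainable in $j-1$ block-Krylov steps. The choice $c=(e,\sigma e,\dots,\sigma^{j-1}e)$ shows that $\rho(s)=O(|\sigma|^j)$ as $s\to1$. Unlike a moment count, $\rho$ also measures convergence far from the expansion point.

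For $0\le\varepsilon<1$, define

$$\gamma_\varepsilon(s):=\min\Bigl\{\Bigl|\sum_{i=0}^l\theta_is^i\,v^HP_iv\Bigr|\ :\ \|v\|=1,\ \ 1-\varepsilon\le\theta_i\le1+\varepsilon\Bigr\}.$$

The zero set of $\gamma_0$ is the numerical range of $P$. The zero set of $\gamma_\varepsilon$ is the enlarged numerical range mentioned above.

Clearly $\gamma_\varepsilon(s)>0$ for $s>0$. For $l=2$, multiply the sum by $\bar s/|s|$ and take real parts. This shows that $\gamma_\varepsilon(s)>0$ for $\operatorname{Re}s>0$. For damped systems with $P_1\succeq\kappa P(1)$, it also gives

$$\gamma_\varepsilon(s)\ge(1-\varepsilon)\kappa|s|\qquad\text{for }\operatorname{Re}s\ge0, \tag{9}$$

which includes the imaginary axis.

**Theorem 1.** *Let $0\le\varepsilon<1$, and let $\tilde Z$ be consistent with*

$$(1-\varepsilon)Z_i\preceq\tilde Z_i\preceq(1+\varepsilon)Z_i,\qquad 0\le i\le l. \tag{10}$$

*Let $s\in\mathbb C$ satisfy $\gamma:=\gamma_\varepsilon(s)>0$, and set $\tau:=\max\{1,|s|\}$ and $\alpha:=(1+\tau)^l$. Then*

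$$\|H(s)-\tilde H(s)\|_2\le(2+4\varepsilon)\,\frac{\alpha^2}{\gamma}\,\rho(s)^2, \tag{11}$$

$$\|H_n(s)-\tilde H(s)\|_2\le5\varepsilon\,\frac{\tau^l\alpha^2}{\gamma^2}\,\rho(s)^2. \tag{12}$$

For $\varepsilon=0$, (11) is a bound for the projected model itself. By (12), a relative change of size $\varepsilon$ in the coefficients changes the transfer function by only $O(\varepsilon\rho^2)$, provided that the change respects (6).

*Proof.* We measure residuals in the dual norm $\|\cdot\|_*$. For a coefficient matrix $Y$, let $\|Y\|$ be the maximum of $|v^TYw|$ over $\|v\|=\|w\|=1$. We omit the argument $s$.

First, we bound the matrices. The matrix $P^{[k]}$ is the divided difference of $P$ at $k$ copies of $1$ and at $s$. The corresponding divided difference of $s^i$ is a sum of $\binom ik$ monomials of degree $i-k$ in the nodes. Hence $P^{[k]}=\sum_i\pi_{ik}P_i$, where

$$|\pi_{ik}|\le\alpha_k:=\binom lk\tau^{l-k}.$$

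The Cauchy–Schwarz inequality gives $\sum_i|v^TP_iw|\le\|v\|\,\|w\|$. By (10),

$$|v^T(\tilde Z_i-Z_i)w|\le\varepsilon\,(v^HZ_iv)^{1/2}(w^HZ_iw)^{1/2}.$$

With $D=\tilde Z-Z$, it follows that

$$\|P^{[k]}\|\le\alpha_k,\qquad\|Z^{[k]}\|\le\alpha_k,\qquad\|D^{[k]}\|\le\varepsilon\alpha_k,\qquad 0\le k\le l. \tag{13}$$

Note that $\sum_k\alpha_k=\alpha$, that $\gamma\le\alpha_0=\tau^l$, and that $\alpha_0\alpha_{a+b}\le\alpha_a\alpha_b$.

By (10) and the definition of $\gamma$, we have $|y^H\tilde Zy|\ge\gamma\|y\|^2$. The same inequality holds for $Z$ and $P$. So these three matrices are invertible, and their inverses have norm at most $1/\gamma$ as maps from $\|\cdot\|_*$ to $\|\cdot\|$.

Next, fix a unit vector $e$, and choose a minimizing $c$ in (8). By (4), we have $\sum_iQ_iXU^ic=Be$. Since $\sigma^ic-U^ic=\sum_{k=1}^i\sigma^{i-k}f_k$, we obtain

$$r:=PXc-Be=\sum_{k=1}^lP^{[k]}Xf_k .$$

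In the same way, the first equation in (6) gives

$$r_n:=Zc-B_ne=\sum_{k=1}^lZ^{[k]}f_k,\qquad \tilde r:=\tilde Zc-B_ne=\sum_{k=1}^l\tilde Z^{[k]}f_k .$$

Thus $\|r\|_*\le\alpha\rho$, $\|r_n\|_*\le\alpha\rho$, and $\|\tilde r-r_n\|_*\le\varepsilon\alpha\rho$. Moreover, (7) and (13) yield

$$|c^TDc|=\Bigl|\sum_{a,b\ge1,\ a+b\le l}f_a^TD^{[a+b]}f_b\Bigr|\le\varepsilon\frac{\alpha^2}{\alpha_0}\rho^2\le\varepsilon\frac{\alpha^2}{\gamma}\rho^2 .$$

Expanding $r^TP^{-1}r$ shows that

$$e^THe=2e^TB_n^Tc-c^TZc+r^TP^{-1}r .$$

The analogous identity holds for $\tilde H$, with $\tilde Z$ and $\tilde r$. Subtracting gives

$$e^T(H-\tilde H)e=c^TDc+r^TP^{-1}r-\tilde r^T\tilde Z^{-1}\tilde r .$$

The modulus of the right-hand side is at most $\bigl(\varepsilon+1+(1+\varepsilon)^2\bigr)\alpha^2\rho^2/\gamma$. Similarly,

$$e^T(H_n-\tilde H)e=c^TDc+r_n^TZ^{-1}D\tilde Z^{-1}r_n+(r_n-\tilde r)^T\tilde Z^{-1}(r_n+\tilde r),$$

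and here the modulus is at most $\varepsilon\,(3+\varepsilon+\alpha_0/\gamma)\,\alpha^2\rho^2/\gamma$.

Both error matrices are complex symmetric. By Takagi's factorization, the spectral norm of such a matrix $Y$ is the maximum of $|e^TYe|$ over complex unit vectors. This proves (11) and (12). ∎

## 4 A one-pass algorithm

In this section, we compute a consistent polynomial that satisfies (10) without storing $X$. The moments come from a narrow band of the matrices $Z_i$. The inequalities come from the sparse random embedding of [4].

**Algorithm 1** (One-pass structure-preserving reduction).

- Input: $B$, $C_0,\dots,C_l$, the number of blocks $j$, and $\varepsilon,\delta\in(0,1)$.
- Set $\eta:=\varepsilon/3$ and $R:=\lceil(l+1)(n^2+n)/(\eta^2\delta)\rceil$. Draw $\Omega\in\mathbb R^{R\times N'}$ with one entry $\pm1$ in each column and zeros elsewhere. All positions and signs are independent and uniform.
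- For $a=0,\dots,j-1$:
  - discard $X_{a-l-1}$, and compute $X_a$ from (2);
  - record $X_b^TP_iX_a$ for $a-l\le b\le a$ and $0\le i\le l$;
  - record $\Omega C_iX_a$ for $0\le i\le l$.
- Set $M_0=X_0^TQ_0X_0$. Compute $M_1,\dots,M_{2j-1}$ from (5) with $b=a$ and $b=a-1$.
- Set $\hat Z_i:=(\Omega C_iX)^T(\Omega C_iX)$. Find a consistent $\tilde Z$ with $\tilde Z(1)\succ0$ and

$$\frac{\hat Z_i}{1+\eta}\preceq\tilde Z_i\preceq\frac{\hat Z_i}{1-\eta},\qquad0\le i\le l. \tag{14}$$

- If there is no such $\tilde Z$, replace (14) by $\tilde Z_i\succeq0$ and solve again.
- Output: $\tilde H(s)=B_n^T\tilde Z(s)^{-1}B_n$.

Finding $\tilde Z$ is a semidefinite feasibility problem with blocks of order $n$. By Proposition 2, the equality constraints can be eliminated by taking $\tilde G_2,\dots,\tilde G_l$ as the unknowns. For a circuit, this leaves a single symmetric $n\times n$ matrix.

**Theorem 2.** *Under the assumptions of Section 2, and in exact arithmetic, Algorithm 1 has the following properties.*

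*(a) It stores $(l+1)m+O(1)$ long vectors. It performs $n$ solves with $P(1)$, $O(ln)$ products with the matrices $C_i$ and $C_i^T$, and $O(l^2mn)$ further operations of linear cost on long vectors. All other storage and work concern arrays whose size is independent of $N$ and $N'$.*

*(b) For every outcome of $\Omega$, the output has dimension $n$ and symmetric positive semidefinite coefficients $\tilde Z_0,\dots,\tilde Z_l$, and $\tilde H(s)=H(s)+O(\sigma^{2j})$. For RCL circuits, the reduced model is passive.*

*(c) With probability at least $1-\delta$, the output satisfies (10). In that case, (11) and (12) hold simultaneously for all $s$ with $\gamma_\varepsilon(s)>0$.*

*Proof.* At any time, the algorithm holds $X_{a-l},\dots,X_a$, a fixed number of work vectors, and one long integer vector that encodes $\Omega$. For $b\in\{a-1,a\}$, the two block indices in each term of (5) differ by at most $l$. Hence the recorded products determine the moments. Counting the operations in the loop gives (a).

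The polynomial $Z$ is consistent, with $Z_i\succeq0$ and $Z(1)\succ0$. So the algorithm always returns a model, and (b) follows from Proposition 1.

For (c), we use the second-moment argument of [16]. Let the columns of $W$ be an orthonormal basis of the range of $C_iX$, and let $w_a^T$ denote the rows of $W$. Then $W^T\Omega^T\Omega W-I$ is the sum of $\pm(w_aw_b^T+w_bw_a^T)$ over the pairs $a<b$ whose nonzero entries lie in the same row of $\Omega$. The signs of distinct pairs are uncorrelated. Therefore

$$\mathbb E\,\|W^T\Omega^T\Omega W-I\|_F^2=\frac1R\sum_{a\ne b}\bigl(\|w_a\|_2^2\|w_b\|_2^2+(w_a^Tw_b)^2\bigr)\le\frac{n^2+n}R .$$

By Markov's inequality and a union bound, with probability at least $1-\delta$ we have

$$(1-\eta)Z_i\preceq\hat Z_i\preceq(1+\eta)Z_i,\qquad 0\le i\le l.$$

In that case, $Z$ satisfies (14), so the first problem is feasible. Each of its solutions satisfies

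$$\frac{1-\eta}{1+\eta}\,Z_i\preceq\tilde Z_i\preceq\frac{1+\eta}{1-\eta}\,Z_i .$$

Since $\eta=\varepsilon/3<1/3$, this implies (10), and Theorem 1 applies. ∎

We stress that $\varepsilon$ need not be small. With $\varepsilon=1/2$, the error is already $O(\rho^2)$, however small $\rho$ may be. Any other subspace embedding can replace $\Omega$. For example, those of [16] make $R$ nearly linear in $n$.

## 5 Moments alone are not enough

The sketch is not needed for part (b) of Theorem 2. In this section, we show that the bound (11) does require information beyond the matched moments. The examples are series chains of parallel RCL resonators.

**Theorem 3.** *Let $l=2$, $m=1$, and $j=2k+3$ with $k\ge1$. There are a finite set $\Sigma\subset\mathbb C$, a number $\kappa>0$, and, for all small $t>0$, two systems with transfer functions $H^{(1)}$ and $H^{(2)}$ that have the following properties.*

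*(a) Both satisfy the assumptions of Section 2, with diagonal $P_i\succ0$ and $P_1\succeq\kappa P(1)$.*

*(b) They have the same moments $M_0,\dots,M_{2j-1}$.*

*(c) Fix $s\notin\Sigma$ with $\operatorname{Re}s\ge0$, and let $t\to0$. Then $\rho(s)=O(t^k)$ for both systems, while $t^{-k-2}|H^{(1)}(s)-H^{(2)}(s)|$ tends to a positive limit.*

Any value computed from $M_0,\dots,M_{2j-1}$ and $s$ is therefore in error by at least a constant times $t^{k+2}$ for one of the two systems. This rules out every bound $O(\rho^\beta)$ with

$$\beta>\frac{k+2}{k}=\frac{j+1}{j-3}.$$

The constants in (11) stay bounded on these systems, by (9). So for odd $j\ge9$, no such rule satisfies (11). This applies in particular to the Padé approximant formed from the $2j$ moments.

*Proof.* Let $\mathcal Z$ be the open set of all $\zeta$ with $\operatorname{Im}\zeta>0$ and $\operatorname{Re}(1+1/\zeta)<0$. To finitely many nodes $\zeta\in\mathcal Z$ with weights $\nu_\zeta>0$, we attach the system

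$$P(s)=\operatorname{diag}\bigl((1-\zeta\sigma)(1-\bar\zeta\sigma)\bigr),\qquad B=(B_\zeta),\quad B_\zeta=(\nu_\zeta\operatorname{Im}\zeta)^{1/2}.$$

Each diagonal entry is a real quadratic in $s$ with roots in the open left half-plane, so its coefficients are positive. We have $P(1)=I$. With $\psi(z):=z/(1-\sigma z)$, we find

$$H(s)=\sum_\zeta\nu_\zeta\frac{\psi(\zeta)-\psi(\bar\zeta)}{2\mathrm i},\qquad M_a=\sum_\zeta\nu_\zeta\operatorname{Im}\zeta^{a+1},\qquad (X_a)_\zeta=B_\zeta\frac{\zeta^{a+1}-\bar\zeta^{a+1}}{\zeta-\bar\zeta}. \tag{15}$$

Fix distinct points $z_1,z_2\in\mathcal Z$. For complex numbers $u_{hq}$, put

$$\Lambda_h(\phi):=\sum_{q=1}^{k+2}u_{hq}\frac{\phi^{(q)}(z_h)}{q!},\qquad h=1,2.$$

The conditions $\operatorname{Im}(\Lambda_1-\Lambda_2)(z^a)=0$, $1\le a\le2j$, are $2j$ homogeneous real equations in $4(k+2)=2j+2$ real unknowns. Choose a nonzero solution with $\sum_{h,q}|u_{hq}|<1/2$.

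Let $K:=3j$ and $\omega:=e^{2\pi\mathrm i/K}$. System $h$ has the node $z_{3-h}$ with weight $1$, together with the nodes and weights

$$\zeta_r=z_h+t\omega^r,\qquad\nu_r=\frac1K\Bigl(1+2\operatorname{Re}\sum_{q=1}^{k+2}t^{k+2-q}u_{hq}\,\omega^{-rq}\Bigr),\qquad0\le r<K.$$

For small $t$, the weights are positive and the nodes stay in a compact subset of $\mathcal Z$. This gives a uniform $\kappa$.

A linear relation among $X_0,\dots,X_{j-1}$ would give a nonconstant real polynomial $\phi$ of degree at most $j$ with $\operatorname{Im}\phi(\zeta_r)=0$ for all $r$. As $K>2j$, the harmonic function $\operatorname{Im}\phi$ would vanish on a whole circle, which is impossible. This proves (a).

Let $\phi$ be analytic near $z_h$. Summing its Taylor series over the roots of unity gives

$$\sum_r\nu_r\phi(\zeta_r)=\phi(z_h)+t^{k+2}\Lambda_h(\phi)+O(t^{K-k-2}). \tag{16}$$

The remainder involves only derivatives of order at least $K-k-2>2j$. So it vanishes for polynomials of degree at most $2j$. Both systems contribute the same leading term $\phi(z_1)+\phi(z_2)$. Now (b) follows from (15) and the choice of the $u_{hq}$.

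Using (16) and its complex conjugate in (15), we also get

$$H^{(1)}(s)-H^{(2)}(s)=t^{k+2}F(\sigma)+o(t^{k+2}).$$

Here $F$ is the rational function that equals $\operatorname{Im}(\Lambda_1-\Lambda_2)(\psi)$ for real $\sigma$. We have $\psi^{(q)}(z)/q!=\sigma^{q-1}(1-\sigma z)^{-q-1}$. For $q\ge1$ and $z\in\{z_1,\bar z_1,z_2,\bar z_2\}$, these functions of $\sigma$ are linearly independent. Hence $F\not\equiv0$. Let $\Sigma$ consist of $0$, $1$, and the points $s$ with $F(\sigma)=0$.

It remains to bound $\rho$. Let $g(z)=\sum_{a<j}g_az^a$ be the multiple of

$$\bigl((z-z_h)(z-\bar z_h)\bigr)^k(z-z_{3-h})(z-\bar z_{3-h})$$

with $g(1/\sigma)=\sigma$, and put $c:=(\sigma I-U)^{-1}(g_0,\dots,g_{j-1})^T$. Then $E^Tc=\sum_a\sigma^{-a-1}g_a=1$. By (15),

$$(Xf_1)_\zeta=B_\zeta\frac{\zeta g(\zeta)-\bar\zeta g(\bar\zeta)}{\zeta-\bar\zeta},\qquad(Xf_2)_\zeta=B_\zeta\frac{g(\zeta)-g(\bar\zeta)}{\zeta-\bar\zeta}.$$

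Both are $O(t^k)$ at every node of system $h$. This proves (c). ∎

## 6 The cost of exact projection

Algorithm 1 approximates $H_n$, but does not reproduce it. In this section, we show that no algorithm of its kind can do so with comparable storage and work.

### 6.1 The computational model

For simplicity, let $N'=N$. An algorithm has $S$ *registers*, each holding a vector in $\mathbb R^N$ and initially zero. It can also read the columns of $B$ and $R$ *test vectors*. The test vectors may be random, but they are independent of $B$.

In one *step*, the algorithm overwrites a register by a sum $\sum_a\Phi_av_a$. Here the $v_a$ are registers, columns of $B$, or test vectors, and the $\Phi_a$ are arbitrary polynomials in the $C_i$ and $C_i^T$. By the Cayley–Hamilton theorem, this includes linear solves. The algorithm then learns the inner products of the new vector with all registers and test vectors.

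Linear combinations of registers are free, since they yield no new inner products. Scalar storage, random numbers, and Borel operations on scalars are also free. The algorithm may adapt every step to what it has learned, and it may know the $C_i$ in full.

Algorithm 1 fits this model with $S=(l+1)m+1$ and $O(ln)$ steps. Its test vectors are the rows of $\Omega$.

### 6.2 Two auxiliary results

The first result says that adaptive linear measurements give no shortcut to the exact value of a convex function. Convexity is essential: $xy+z$ can be found by measuring $x$ and then one linear form in $y$ and $z$.

**Proposition 3.** *Let $\mathcal O\subset\mathbb R^d$ be open and convex. Let $f$ be convex on $\mathcal O$ and a quotient of polynomials whose denominator has no zero in $\mathcal O$. Let $w\in\mathcal O$ be random with a density. Suppose that a procedure evaluates a bounded number of adaptively chosen linear functionals at $w$ and outputs a number. Let $\mathcal D$ be the common kernel of these functionals. Then, almost surely, if the output equals $f(w)$, the directional derivative $\partial_\Delta f$ vanishes identically for every $\Delta\in\mathcal D$.*

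*Proof.* For an affine subspace $\mathcal A$ that meets $\mathcal O$, let $\mathcal K(\mathcal A)$ be the space of directions $\Delta$ parallel to $\mathcal A$ such that $\partial_\Delta f=0$ on $\mathcal A\cap\mathcal O$. Let $\lambda$ be a linear functional that is not constant on $\mathcal A$, and put $\mathcal A_a:=\mathcal A\cap\{\lambda=a\}$. We claim that

$$\mathcal K(\mathcal A_a)\subseteq\mathcal K(\mathcal A)\quad\text{for all but finitely many }a\in\lambda(\mathcal A\cap\mathcal O). \tag{17}$$

Write the points of $\mathcal A_a$ as $w_0+a\Theta+u$, where $u$ lies in a fixed subspace. Clearing denominators and comparing coefficients in $u$ exhibits $\mathcal K(\mathcal A_a)$ as the kernel of a matrix that is polynomial in $a$. Away from finitely many values of $a$, this kernel has a local smooth basis.

Let $\Delta(a)$ be a member of such a basis. At each point of $\mathcal A_a\cap\mathcal O$, we have $\Delta(a)^T\nabla^2f\,\Delta(a)=0$. Since $\nabla^2f\succeq0$, this implies $\nabla^2f\,\Delta(a)=0$. Differentiating

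$$\nabla f(w_0+a\Theta+u)^T\Delta(a)=0$$

with respect to $a$ therefore gives $\nabla f^T\Delta'(a)=0$. Thus $\Delta'(a)\in\mathcal K(\mathcal A_a)$.

The basis matrix $V(a)$ consequently satisfies a linear differential equation $V'=VA(a)$, and so $\mathcal K(\mathcal A_a)$ is locally constant. For $\Delta$ in this space, the rational function $\partial_\Delta f$ vanishes on a relatively open part of $\mathcal A$, and hence on all of $\mathcal A\cap\mathcal O$. This proves (17).

The assertion concerns only null sets, so we may take $w$ to be standard normal and restrict to the event $w\in\mathcal O$. Given the earlier results, $w$ has a nondegenerate normal distribution on the affine subspace that they define. Each nonredundant measurement therefore avoids the exceptional values in (17) almost surely. Hence the final subspace $\mathcal A=w+\mathcal D$ satisfies $\mathcal K(\mathcal A)\subseteq\mathcal K(\mathbb R^d)$.

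If $f$ is not constant on $\mathcal A\cap\mathcal O$, its level sets are null sets in $\mathcal A$, and the output is wrong almost surely. Otherwise $\mathcal K(\mathcal A)=\mathcal D$, and the assertion follows. ∎

Next, we collect the symmetric matrices

$$\Gamma(P,B):=(M_0,\dots,M_{2j-1},G_2,\dots,G_l).$$

They are defined without a rank assumption on $X$, and they determine $Z$ by (6). The tuple $\Gamma$ lies in a space of dimension

$$\mu:=(l-1)\frac{n(n+1)}2+(m+1)n .$$

**Proposition 4.** *The values of $\Gamma$ on systems with $N=2$ and all $P_i\succ0$ span this space.*

*Proof.* Suppose that $\sum_a\operatorname{tr}(A_aM_a)+\sum_{k\ge2}\operatorname{tr}(W_kG_k)=0$ on these systems, with symmetric $A_a$ and $W_k$. The expression is rational in the data. So it vanishes for all $B$ and all symmetric $2\times2$ matrices $Q_k$ with $Q_0$ nonsingular.

Take $Q_0=I$, $Q_1=-\operatorname{diag}(x,y)$, and $Q_k=0$ for $k\ge2$. Let $B$ have rows $u^T$ and $v^T$. Then $G_k=0$ for $k\ge2$, and $M_a=x^auu^T+y^avv^T$. It follows that all $A_a$ vanish.

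Now replace a single $Q_k$, $k\ge2$, by $t\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Dividing by $t$ and letting $t\to0$ gives $\xi^TW_k\xi'=0$, where $\xi=(x^au)_{a<j}$ and $\xi'=(y^av)_{a<j}$. Vectors of this form span $\mathbb R^n$, so $W_k=0$. ∎

### 6.3 The tradeoff

**Theorem 4.** *Let $l\ge2$, $m,j\ge1$, and $R\ge0$.*

*(a) There are nonsingular $C_0,\dots,C_l$ of order $N=4\mu(m+R)$ with the following property. Let $B$ have independent standard normal entries. Then $X$ has rank $n$ almost surely. If an algorithm with $S$ registers, $R$ test vectors, and at most $T$ steps outputs the function $H_n$ with positive probability, then*

$$ST\ge(l-1)\frac{n(n+1)}2+(m+1)n .$$

*If it outputs with positive probability just the $(1,1)$ entry of $H_n(s)$, at one prescribed $s>0$ with $s\ne1$, then $ST\ge n(n+1)/2$.*

*(b) Let $S':=S-(l+1)m\ge1$. For every system satisfying the assumptions of Section 2, $H_n$ can be computed without test vectors in $(l-1)n^2/(2S')+O(ln)$ steps. Each step uses at most one solve with $P(1)$ and $O(l)$ products with the $C_i$ and $C_i^T$.*

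*Proof.* We begin with the construction for (a). By Proposition 4, there are systems $(P^{(h)},B^{(h)})$, $1\le h\le\mu$, of dimension $2$ whose values of $\Gamma$ form a basis. Identify $\mathbb R^N$ with the $\mu$-tuples of matrices of size $2\times(2R+2m)$. Let $C_i$ multiply the $h$-th matrix from the left by a Cholesky factor of $P_i^{(h)}$.

Condition on the test vectors and on the random numbers of the algorithm. Orthogonal transformations from the right commute with the $C_i$ and $C_i^T$, and they preserve the law of $B$. So we may assume that, in each component, the test vectors are supported in the first $2R$ columns. Condition also on the entries of $B$ in these columns, and reveal them to the algorithm.

In component $h$, each of the $m$ columns of $B$ has a remaining block of size $2\times2m$. Stack these blocks into a square Gaussian matrix $Y_h$, and set $w:=(Y_hY_h^T)_h$. Then $w$ has a density on the open convex cone $\mathcal O$ of tuples of positive definite matrices.

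By induction on the steps, component $h$ of every register consists of $2R$ known columns, followed by $\Psi_hY_h$ for a known matrix $\Psi_h$. Inner products with test vectors are therefore known in advance. The inner product of two registers is a known affine function of $w$. Hence the algorithm makes at most $ST$ adaptive linear measurements of $w$. Their common kernel $\mathcal D$ has codimension at most $ST$.

For the same reason, $\Gamma$, $B_n$, and the $Z_i$ are affine functions of $w$. The linear part of $\Gamma$ is onto. Indeed, let $y$ consist of the stacked columns of $B^{(h)}$. The tuple whose only nonzero entry is $yy^T$, in position $h$, is mapped to $\Gamma(P^{(h)},B^{(h)})$.

In particular, we can change $G_2$ by any small symmetric $D_2$ while fixing the rest of $\Gamma$. By (7), this changes $Z(s)$ by

$$(\sigma I-U)^TD_2(\sigma I-U). \tag{18}$$

We now check the rank of $X$. Suppose that $y^TG_0y=0$ at some point of $\mathcal O$. This is a nonnegative affine function on an open set, so it vanishes identically. Then (18) with $\sigma=0$ gives $Uy=0$. Hence $y=Ee$, and $e^TM_0e$ vanishes identically. Since $M_0$ varies freely, $e=0$. Thus $G_0\succ0$ on $\mathcal O$, and $Z(s)\succ0$ for all $s>0$.

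Fix $s>0$ with $s\ne1$. Let $b$ be the first column of $B_n$, which is nonzero because $M_0\succ0$. The $(1,1)$ entry of $H_n(s)$ is

$$f_s(w)=b^TZ(s)^{-1}b=\max_{y\in\mathbb R^n}\bigl(2b^Ty-y^TZ(s)y\bigr).$$

This is a convex rational function on $\mathcal O$, so Proposition 3 applies.

Let $\mathcal N$ be the space of directions that leave $M_0,\dots,M_{2j-1}$ unchanged. Suppose that $\Delta\in\mathcal N$ and $\partial_\Delta f_s\equiv0$. Then the constant matrix $\partial_\Delta Z(s)$ satisfies

$$y^T\,\partial_\Delta Z(s)\,y=0\qquad\text{for }y=Z(s)^{-1}b\text{ and all }w\in\mathcal O.$$

Since $\sigma I-U$ is invertible, (18) shows that $Z(s)$ fills an open set of symmetric matrices while $b$ stays fixed. So $y$ fills an open subset of $\mathbb R^n$, and $\partial_\Delta Z(s)=0$.

Suppose that the algorithm outputs $f_s(w)$ with positive probability. By Proposition 3, there is a run in which $\mathcal D\cap\mathcal N$ lies in the kernel of $\Delta\mapsto\partial_\Delta Z(s)$. By (18), this map has rank $n(n+1)/2$ on $\mathcal N$. Hence $ST\ge n(n+1)/2$.

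Suppose now that it outputs the function $H_n$ with positive probability. By Proposition 1, it then also determines $M_0,\dots,M_{2j-1}$. Their entries are affine in $w$, and hence convex. Apply Proposition 3 to these entries and to $f_s$ at $l+1$ admissible points. We obtain a run in which $\mathcal D\subseteq\mathcal N$ and $\partial_\Delta Z=0$ for all $\Delta\in\mathcal D$. So $\mathcal D$ lies in the kernel of the linear part of $\Gamma$, and $ST\ge\mu$. This proves (a).

For (b), compute the moments as in Algorithm 1, in $O(ln)$ steps. It remains to compute $G_k$ for $2\le k\le l$. Divide the columns of $X$ into $p:=\lceil n/S'\rceil$ consecutive groups, each of size $S'$ except possibly the last.

In pass $0$, run (2) and store $Q_kv$ for the columns $v$ of group $1$. In pass $r$, where $1\le r\le p$, rerun (2) through group $r$ and take inner products with the stored vectors. If $r<p$, continue through group $r+1$ and replace the stored vectors. By symmetry, this yields all of $G_k$. The number of steps is at most

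$$S'\,\frac{p(p-1)}2+3n\le\frac{n^2}{2S'}+4n .$$

Summing over $k$ completes the proof. ∎

## 7 Concluding remarks

For real semidefinite systems, the stored basis supplies $l-1$ symmetric matrices beyond the $2j$ moments. In the vector model, reproducing the projected transfer function exactly forces an algorithm to determine all of their entries in the worst case. Using the moments alone can cost nearly half of the correct digits that the quadratic bound guarantees. Estimating the coefficients to within a constant factor, subject to the relations (6), retains the structure, the moments, and the quadratic bound, and this takes one pass.

Our results are for exact arithmetic, and we report no numerical experiments. The basis $X$ is usually ill-conditioned. An implementation should use a better polynomial basis, in which $U$ is replaced by a similar matrix. The rounding-error analysis and the treatment of inexact deflation remain open.

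The bound (11) is stated in terms of the Krylov residual. The projected model can be more accurate than this bound at individual frequencies, and we do not claim that the actual errors of $H_n$ and $\tilde H$ are comparable there. It would also be useful to dispense with the factors $C_i$, and to treat indefinite Hermitian coefficients.

## References

1. Z. Bai and Y. Su. Dimension reduction of large-scale second-order dynamical systems via a second-order Arnoldi method. *SIAM J. Sci. Comput.* 26, 2005.
2. O. Balabanov and A. Nouy. Randomized linear algebra for model reduction. Part I: Galerkin methods and error estimation. *Adv. Comput. Math.* 45, 2019.
3. X. Cheng and T. C. Ionescu. Time-domain moment matching for second-order systems. arXiv:2305.01254.
4. K. L. Clarkson and D. P. Woodruff. Low rank approximation and regression in input sparsity time. *Proc. STOC*, 2013.
5. C. P. Coelho, J. Phillips, and L. M. Silveira. A convex programming approach for generating guaranteed passive approximations to tabulated frequency-data. *IEEE Trans. Computer-Aided Design* 23, 2004.
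6. M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
7. V. Faber and T. Manteuffel. Necessary and sufficient conditions for the existence of a conjugate gradient method. *SIAM J. Numer. Anal.* 21, 1984.
8. P. Feldmann and R. W. Freund. Efficient linear circuit analysis by Padé approximation via the Lanczos process. *IEEE Trans. Computer-Aided Design* 14, 1995.
9. R. W. Freund. Padé-type model reduction of second-order and higher-order linear dynamical systems. arXiv:math/0410195.
10. R. W. Freund. SPRIM: structure-preserving reduced-order interconnect macromodeling. *Proc. ICCAD*, 2004.
11. R. W. Freund. Krylov subspaces associated with higher-order linear dynamical systems. arXiv:math/0501484.
12. S. Güttel and M. Schweitzer. Randomized sketching for Krylov approximations of large-scale matrix functions. *SIAM J. Matrix Anal. Appl.* 44, 2023.
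13. R. Herkert, B. Haasdonk, and J. Fehr. Randomized symplectic model reduction: one-pass basis construction and sketched Hamiltonian assembly. arXiv:2610.39893.
14. D. Lu, Y. Su, and Z. Bai. Stability analysis of the two-level orthogonal Arnoldi procedure. *SIAM J. Matrix Anal. Appl.* 37, 2016.
15. Y. Nakatsukasa and J. A. Tropp. Fast and accurate randomized algorithms for linear systems and eigenvalue problems. *SIAM J. Matrix Anal. Appl.* 45, 2024.
16. J. Nelson and H. L. Nguyen. OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings. *Proc. FOCS*, 2013.
17. A. Odabasioglu, M. Celik, and L. T. Pileggi. PRIMA: passive reduced-order interconnect macromodeling algorithm. *IEEE Trans. Computer-Aided Design* 17, 1998.
18. M. O. Rabin. Solving linear equations by means of scalar products. In *Complexity of Computer Computations*, Plenum, 1972.
19. P. Schulze, B. Unger, C. Beattie, and S. Gugercin. Data-driven structured realization. arXiv:1611.02072.
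20. J. D. Simard, X. Cheng, and A. Moreschini. Interpolants with second-order structure in the Loewner framework. *IFAC-PapersOnLine* 56, 2023.
21. T.-J. Su and R. R. Craig, Jr. Model reduction and control of flexible structures using Krylov vectors. *J. Guidance Control Dynam.* 14, 1991.
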